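# When Does the Signal Fade? Minimax Variance of Prescription Effects in Discrete Causal Graphs with Rare Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When only a fraction $\gamma$ of individuals comply with a randomized prescription, the Individual Prescription Effect (IPE) is of order $\gamma$, and a difference in means needs of order $\gamma^{-2}$ samples to resolve it. Rahier et al. (2020) showed that observed compliance reduces the variance by a factor of order $\gamma$ in one particular causal graph. We determine what can be achieved in every known causal graph with hidden confounders and finite-valued observed variables. Any number of variables other than the covariates may be rare, each at its own rate, under assumptions stating that these rates combine multiplicatively. Whenever the joint law of outcome and covariates under prescription is identifiable, we give a graphical formula for the minimax asymptotic variance of the IPE, up to constants that do not depend on the rates. An explicit estimator attains it. If every rare mediator intercepts all causal paths and no other variable except prescription or outcome is rare, or if every confounded component is a clique, we obtain the order of the minimax risk at every sample size. For a randomized prescription that acts only through a single rare intake, the result is a dichotomy. The sample complexity is of order $\gamma^{-2}$ if a bidirected path among the ancestors of outcome and covariates joins the intake to one of its children, and of order $\gamma^{-1}$ otherwise.

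## 1 Introduction

A physician, an advertiser or a policy maker controls a prescription $P$, while the outcome $Y$ responds to the intake $T$. Deciding whom to target requires the effect of the prescription on an individual with covariates $X=x$:

$$\tau=\mathbb P^{do(P=1)}(Y=1\mid X=x)-\mathbb P^{do(P=0)}(Y=1\mid X=x).\tag{1}$$

As compliance $\gamma$ decreases, $\tau$ shrinks while the noise of the usual estimator stays the same. Rahier et al. (2020) call this *signal fading*. They counter it by estimating the links $P\to T$ and $T\to Y$ separately and multiplying the results. Their estimator, C-IPE, requires that $X$ contain every confounder of $T$ and $Y$. They ask how the gain behaves under other assumptions, and whether similar decompositions exist under weaker ones.

The question matters because unconfounded intake is doubtful in the motivating applications (Gordon et al., 2019), and because intake is seldom the only rare event. Identification theory cannot answer it: a randomized prescription has an identified effect in every graph. What changes between graphs is the amount of data needed.

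We show that this amount follows a counting rule. Give each variable $i$ a rate $\rho_i$. A *route* $N$ is a set of variables that carries the effect to the outcome, and its signal is the product of their rates. A *block* $S$ is a part of a route that is connected by hidden confounding. Its information $I(N,S)$ is a product of rates in which

- a member of the block with a child in the block counts twice;
- every other member counts once, and so does every outside parent of the block in $N\cup\{P\}$.

The best possible variance is the largest ratio of squared signal to information. Our contributions are the following. All are for a fixed known graph, finite-valued observed variables, and the assumptions of Section 3.1.

1. A decomposition of the IPE in an arbitrary graph with hidden confounders, which extends the product formula of Rahier et al. (Section 3.2), and an estimator built on it (Section 4.1).
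2. Matching upper and lower bounds on the minimax asymptotic variance, uniform in the rates. For two classes of graphs the bounds match at every sample size (Section 4.2).
3. For a randomized prescription acting through one rare intake, a necessary and sufficient graphical condition under which observed compliance prevents signal fading (Section 4.2), with worked examples (Section 5).

## 2 Related work

Three lines of research bear on our question: variance reduction under low compliance, identification with hidden variables, and efficiency in causal graphs.

The first treats specific graphs. Rahier et al. (2020) bound the variance of C-IPE relative to the difference in means. Deng et al. (2023) obtain large reductions in experiments with one-sided triggering, under principal ignorability. Gupta et al. (2021) compare back-door, front-door and combined estimators in a linear model. Hong et al. (2020) study inference with an unconfounded treatment whose propensity tends to zero. These works do not classify the graphs in which a gain is possible.

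The second supplies our graphical tools. We use the factorization of Tian and Pearl (2002), on which complete identification algorithms rest (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Our decomposition is related to the Möbius parameterization of Evans and Richardson (2019). Our lower bound uses products of hidden signs, in the spirit of the parity constructions of Shpitser and Pearl (2006) and the tangent directions of Evans (2018). Without covariates, the condition in our dichotomy is the one that Shpitser and Pearl (2009) found for identifying the effect of treatment on the treated. Here the effect is identified on both sides of that condition, which instead separates two rates. Assigning orders of magnitude to the probabilities of a causal network appears in Goldszmidt and Pearl (1996).

The third studies efficiency at a fixed positive distribution. This has been done for fully observed graphs (Rotnitzky and Smucler, 2020), for classes of graphs with hidden variables (Bhattacharya et al., 2022), and under Verma constraints (Nabi et al., 2026). Wei (2026) gives efficient estimators in finite-state nested Markov models on arbitrary graphs, with the efficiency bound expressed through a Gram projection at the given law. Low compliance sends the law to the boundary of the simplex, and these results do not give the order of the bound there. We find its worst-case order, in all the rates at once.

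## 3 Framework

Let $\mathcal G$ be an acyclic directed mixed graph on a finite set $\mathbf V$ of observed variables. We write $\mathrm{pa}(S)$ for the set of parents of members of $S$, which may meet $S$, and $\mathcal G[W]$ for the subgraph induced by $W$. A nonempty set $S$ is *connected* if the bidirected edges of $\mathcal G[S]$ connect it. The *districts* of $W$ are its maximal connected subsets. The ancestors of $H$ in $\mathcal G[W]$, including $H$ itself, form the set $\mathrm{an}_W(H)$.

**Definition 1 (Causal model).** A model for $\mathcal G$ consists of independent hidden variables $U$, on arbitrary spaces, and mechanisms $p_i(a\mid v_{\mathrm{pa}(i)},U)$ for $i\in\mathbf V$. Two mechanisms may depend on the same hidden variable only if their nodes are joined by a bidirected edge. For $W\subseteq \mathbf V$, the law of $W$ when all other variables are set by intervention is

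$$Q_W(v)=\mathbb E\prod_{i\in W}p_i(v_i\mid v_{\mathrm{pa}(i)},U).$$

We observe $n$ i.i.d. samples from $Q_{\mathbf V}$.

We recall two identities of Tian and Pearl (2002). Let $j\in W$ have no child in $W$, let $D$ be a district of $W$, and fix a topological order. Then

$$Q_{W\setminus j}=\sum_{v_j}Q_W,\qquad Q_D=\prod_{i\in D}\frac{Q_{W_{\le i}}}{Q_{W_{<i}}},\tag{2}$$

where the second identity holds wherever $Q_W>0$, and $Q_\emptyset=1$. Call a set *reachable* if it is obtained from a district of $\mathbf V$ by repeatedly removing a childless node or passing to a district.

### 3.1 Non-compliance setting

Each observed variable has finitely many values, at least two, one of which is $0$. It is *active* when it is nonzero. The variables $P$ and $Y$ are binary, and there is a directed path from $P$ to $Y$. The covariates $X$ form a possibly empty set of non-descendants of $P$. We put $R=X\cup\{Y\}$.

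Each variable has a *rate* $\rho_i\in(0,1]$, and is *rare* if $\rho_i<1$. The covariates have rate $1$, so we may relabel their values and take every coordinate of $x$ to be active. We call $P$ *randomized* if it has no parent, no bidirected edge and rate $1$.

To model one-sided non-compliance, we allow a set $O$ of children of $P$ whose mechanisms return $0$ whenever $P=0$. If $O\ne\emptyset$, we require $P$ to be randomized. A configuration $v$ is *admissible* if $v_P=1$ or no member of $O$ is active.

**Notations.** We write $\rho^A=\prod_{i\in A}\rho_i$, and $\mathrm{act}(v)$ for the set of variables active in $v$.

For a constant $c>0$, let $\mathcal M$ be the class of models that satisfy the first two assumptions below. The third is a condition on the graph and is assumed throughout.

- **Positivity at scale.** $Q_{\mathbf V}(v)\ge c\,\rho^{\mathrm{act}(v)}$ for every admissible $v$. Thus one-sided non-compliance is the only source of structural zeros.
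- **Joint rarity.** For every $F\subseteq\mathbf V$ and all parent configurations $z_i$, $i\in F$,
$$\mathbb E\prod_{i\in F}\bigl(1-p_i(0\mid z_i,U)\bigr)\le \rho^F/c .$$
With a single rare intake, this says only that its probability is at most $\gamma/c$ under every setting of its parents. In particular, compliance may be a deterministic function of a hidden type.
- **Identifiability.** Every district of $W_0=\mathrm{an}_{\mathbf V\setminus P}(R)$ is reachable. This is the standard criterion for identifying the law of $(Y,X)$ under $do(P)$. It always holds when $P$ is randomized.

Our object of study is

$$\mathrm{Risk}_n=\inf_{\hat\tau}\ \sup_{\mathcal M}\ \mathbb E(\hat\tau-\tau)^2 .$$

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\mathcal G$, the state spaces and $c$. They never depend on $\rho$ or $n$.

### 3.2 IPE in the presence of hidden confounders

A *pattern* $A$ is a set of variables, each with a specified active value. Let $\langle A\rangle(v)$ be the indicator that $v$ takes these values. Let $e_A$ be the configuration that takes these values and is zero elsewhere, and call $A$ admissible if $e_A$ is. Patterns are *compatible* if they agree on shared variables. Inclusions and unions of patterns respect values. For binary variables, patterns are simply sets. We regard $R$ as the pattern $(X=x,Y=1)$.

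For $W\subseteq\mathbf V\setminus P$ and a pattern $H$ in $W$, put $M_W^H=\sum_{v_W}\langle H\rangle Q_W$. This is a function of the variables outside $W$. For admissible patterns $C$ outside $W$, define $K_W(H;C)$ by the triangular system

$$M_W^H(e_C)=\sum_{C'\subseteq C,\ C'\text{ admissible}}K_W(H;C').\tag{3}$$

So $K_W(H;C)$ is the interaction effect of $C$ on the event $H$, transmitted through $W$.

**Definition 2 (Route).** A route for $(W,H,C)$ is a set of nodes $N$ with $H\subseteq N\subseteq W$, such that every node of $(N\setminus H)\cup C$ has a child in $N$. The node $P$ is exempt from this requirement when $C$ meets $O$. Let $s(W,H,C)$ be the largest $\rho^N$ over these routes, or $0$ if there is none.

**Lemma 1.** For every model in $\mathcal M$:

(i) $K_W(H;C)=K_{\mathrm{an}_W(H)}(H;C)$.

(ii) If $D_1,\dots,D_r$ are the districts of $W$, then

$$K_W(H;C)=\sum_{C_1,\dots,C_r}\ \prod_{j=1}^rK_{D_j}(H_j;C_j),\qquad H_j=\Bigl(H\cup\bigcup_l C_l\Bigr)\cap D_j.\tag{4}$$

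The sum is over admissible patterns $C_j$ outside $D_j$ such that $H,C_1,\dots,C_r$ are compatible and $(\bigcup_j C_j)\setminus W=C$.

(iii) $|K_W(H;C)|\le\kappa\, s(W,H,C)$, where $\kappa$ depends only on $\mathcal G$, the state spaces and $c$.

Let $\pi=\mathbb P(X=x)$. It is at least $c$ and is unaffected by $do(P)$. By (3) and part (i),

$$\tau=K_{W_0}(R;\{P\})/\pi.\tag{5}$$

For the chain $P\to T\to Y$, Equation (4) is the identity "IPE equals compliance times intake effect" of Rahier et al. In general, (i) and (ii) can be alternated until the graph permits no further splitting.

## 4 Proposed Approach

### 4.1 Definition and basic properties

The estimator splits the effect as far as possible and estimates the pieces separately.

1. At each admissible $v$, clip the empirical frequency to the interval $[\tfrac c2\rho^{\mathrm{act}(v)},\ \tfrac2c\rho^{\mathrm{act}(v)}]$. Call the result $\hat Q_{\mathbf V}(v)$.
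2. For reachable $W$, compute $\hat Q_W$ by applying (2) along a fixed derivation of $W$. All sums are restricted to admissible configurations. If $O\neq\emptyset$, put $P$ first in the topological order.
3. Compute $\hat K_{W_0}(R;\{P\})$ recursively. For a triple $(W,H,C)$, use the first rule that applies.
   - If $H=\emptyset$, return $\mathbb 1\{C=\emptyset\}$.
   - If $W\ne\mathrm{an}_W(H)$, apply Lemma 1(i).
   - If $W$ has several districts, apply (4).
   - Otherwise solve (3) with $\hat Q_W$ in place of $Q_W$, and clip the result to $[-2\kappa s,2\kappa s]$, where $s=s(W,H,C)$.
4. Return $\hat\tau=\hat K_{W_0}(R;\{P\})/\hat\pi$, where $\hat\pi$ is the larger of $c/2$ and the empirical frequency of $X=x$.

The recursion terminates because $W$ shrinks. By the identifiability assumption, the last rule is applied only to reachable sets. On the chain $P\to T\to Y$, this estimator is C-IPE, up to clipping and the choice of untreated comparison group.

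### 4.2 Minimax variance properties

From now on, a *route* without qualification is a route for $(\mathbf V\setminus P,R,\{P\})$. That is, $R\subseteq N\subseteq\mathbf V\setminus P$, and every node of $(N\setminus R)\cup\{P\}$ has a child in $N$. Every route contains the nodes after $P$ of some directed path from $P$ to $Y$.

**Definition 3 (Block and information).** A block of a route $N$ is a connected set $S\subseteq N$. Its inner nodes, sinks and boundary are

$$\mathrm{in}(S)=S\cap\mathrm{pa}(S),\qquad \mathrm{sk}(S)=S\setminus\mathrm{pa}(S),\qquad \partial_NS=\bigl((N\cup\{P\})\cap\mathrm{pa}(S)\bigr)\setminus S .$$

Its information is

$$I(N,S)=\bigl(\rho^{\mathrm{in}(S)}\bigr)^2\,\rho^{\mathrm{sk}(S)}\,\rho^{\partial_NS}.$$

Taking maxima over routes and their blocks, define

$$\Delta=\max_N\rho^N,\qquad \sigma^2=\max_{N,S}\frac{(\rho^N)^2}{I(N,S)},\qquad L_n=\max_{N,S}\ (\rho^N)^2\min\Bigl\{1,\frac1{n\,I(N,S)}\Bigr\}.$$

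**Theorem 1.** In the setting of Section 3.1, there is $c_0>0$, depending only on $\mathcal G$ and the state spaces, such that the following holds for $c\le c_0$. For all rates $\rho$ and all $n\ge1$,

$$L_n\ \lesssim\ \mathrm{Risk}_n\ \le\ \sup_{\mathcal M}\mathbb E(\hat\tau-\tau)^2\ \lesssim\ \min\Bigl\{\Delta^2,\frac{\sigma^2}n\Bigr\}.$$

In particular, if $(N^*,S^*)$ attains $\sigma^2$, then

$$\mathrm{Risk}_n\asymp\frac{\sigma^2}{n}\qquad\text{for all } n\ge 1/I(N^*,S^*).$$

The lower bound holds even if the mechanism of $P$ is known.

The exponents in $I(N,S)$ have a simple reading. A sink or boundary node can be studied in the samples where it is active, which costs one factor of its rate. For an inner node, confounding within the block makes that comparison insufficient. Its contribution must be recovered from averages that also include the samples where it is inactive, and this costs the square of its rate.

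**Remark 1.** The rates are used only for clipping. Omit all clipping, but keep $\hat K=0$ in the last rule when there is no route. At a fixed model of $\mathcal M$, this estimator is a smooth function of the frequencies near the truth, and it equals $\hat\tau$ with probability tending to one. It is therefore asymptotically normal, with asymptotic variance $\lesssim\sigma^2$ by Fatou's lemma. It uses neither $\rho$ nor $c$.

In two classes of graphs, the lower bound is sharp at every sample size.

**Theorem 2.** Under the assumptions of Theorem 1, suppose that either

(a) every rare variable other than $P$ lies on every directed path from $P$ to $Y$, or

(b) any two nodes in the same district of $\mathcal G$ are joined by a bidirected edge.

Then $\mathrm{Risk}_n\asymp L_n$ for all $n\geq1$, and $\hat\tau$ attains this order.

Case (a) extends the exclusion restriction to several rare variables and allows any confounding. Case (b) allows any placement of rare variables, and includes all graphs without hidden confounders.

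**Corollary 1 (Signal fading dichotomy).** Under the assumptions of Theorem 1, let $P$ be randomized. Let $T\neq Y$ be the only rare variable, with rate $\gamma$, and let it lie on every directed path from $P$ to $Y$. Non-compliance may be one-sided or not. Let $\mathcal G^*$ be the subgraph induced by the ancestors of $Y$ and $X$. For all $n\ge1$,

$$\mathrm{Risk}_n\asymp\begin{cases}\min\{\gamma^2,\ 1/n\}&\text{if a bidirected path in $\mathcal G^*$ joins $T$ to one of its children,}\\[2pt] \min\{\gamma^2,\ \gamma/n\}&\text{otherwise.}\end{cases}$$

In the first case, no use of the compliance data improves the worst-case order of the clipped difference in means. In the second, the full gain found by Rahier et al. is available, and no larger gain is. No graph in this setting gives an intermediate rate.

The maximum that defines $\sigma^2$ is easy to evaluate when few variables are rare.

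**Proposition 1.** With $k$ rare variables, $\sigma^2$ and $L_n$ can be computed with $2^k\,\mathrm{poly}(|\mathbf V|)$ arithmetic operations. When $k$ is unrestricted, computing $\sigma^2$ is NP-hard.

All proofs are in the appendix.

## 5 Examples

**Rare intake and rare outcome.** Let $P$ be randomized, with $T$ as its only child. Let $\rho_T=\gamma$, $\rho_Y=p$, and let all other rates be $1$. Theorem 2(a) applies with $\Delta=\gamma p$. For small $\epsilon$, a root mean squared error of $\epsilon\Delta$ therefore takes of order $n^*/\epsilon^2$ samples, where $n^*=1/\min I(N,S)$. Table 1 gives this quantity for several graphs.

*Table 1: Sample complexity of the IPE. The edge $P\to T$ is always present.*

| | Graph | Covariates | Order of $n^*$ |
|---|---|---|---|
| 1 | $T\to Y$, $T\leftarrow X\to Y$, $X\leftrightarrow Y$ | $X$ | $1/(\gamma p)$ |
| 2 | $T\to Y$, $T\leftrightarrow Y$ | none | $1/(\gamma^2p)$ |
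| 3 | $T\to M\to Y$, $T\leftrightarrow Y$ | none | $1/(\gamma p)$ |
| 4 | $T\to M\to Y$ | none | $1/\gamma+1/p$ |
| 5 | $T\to M\to Y$, $T\leftrightarrow M$ | none | $1/\gamma^2+1/p$ |
| 6 | $Z_1\to Z_2\to T\to Y$, $T\leftrightarrow Z_1\leftrightarrow Y$ | none | $1/(\gamma^2p)$ |
| 7 | $T\to Y$, $T\leftrightarrow Z\leftrightarrow Y$ | none | $1/(\gamma p)$ |
| 8 | Same graph as row 7 | $Z$ | $1/(\gamma^2p)$ |

Row 1 is the graph of Rahier et al., and shows that their gain has the optimal order. Row 3 shows that unconfounded intake is not necessary for the gain. In row 4, recording one frequent mediator turns the product $1/(\gamma p)$ into a sum. Rows 7 and 8 show that the individual effect can fade while the average effect does not.

**Identifying the intake effect is not enough.** Row 6 is the napkin graph. Within the prescription arm, apply Theorem 1 with $T$ in the role of $P$. The only route is $\{Y\}$, and its information is $\gamma p$. So the average effect of intake is learned at sample sizes of order $1/(\gamma p)$. The effect of the randomized prescription needs $1/\gamma$ times as many samples.

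**Stability under a confounded side channel.** Let a randomized $P$ act through two intakes, $P\to T_1\to Y$ and $P\to T_2\to Y$. Their rates are $\gamma_1\ge\gamma_2$, the outcome has rate $1$, and the only bidirected edge is $T_2\leftrightarrow Y$. Theorem 2(b) gives

$$\mathrm{Risk}_n\asymp\min\{\gamma_1^2,\gamma_1/n\}+\min\{\gamma_2^2,1/n\}.$$

An arbitrarily rare confounded channel thus removes the gain in asymptotic variance. The gain nevertheless persists up to $n\asymp\gamma_1/\gamma_2^2$. The risk then stays of order $\gamma_2^2$ until $n\asymp\gamma_2^{-2}$.

## 6 Conclusion and Future Work

For finite-valued variables whose rates combine multiplicatively, the causal graph determines the order of the best achievable variance of an identifiable prescription effect. The idea of splitting the effect into subpaths, applied recursively, attains this order in every graph.

Three questions remain open: (i) the order of the risk at intermediate sample sizes, outside the two classes of Theorem 2; (ii) structural zeros beyond one-sided non-compliance, as in funnels where a click requires a display; (iii) the dependence of the constants on the graph and state spaces, which we have not tracked and which matters for high-dimensional covariates.

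## A Proofs

### A.1 Lemma 1

**1. Expansion.** For an active value $a$, Möbius inversion over the patterns $B$ in $\mathrm{pa}(i)$ gives

$$p_i(a\mid v_{\mathrm{pa}(i)},U)=\sum_B\theta_{i,a,B}(U)\langle B\rangle(v),\qquad \theta_{i,a,B}(U)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}p_i(a\mid e_{B'},U).$$

If $i\in O$, then $\theta_{i,a,B}=0$ unless $P\in B$.

An *explanation* of $H$ in $W$ consists of a pattern $F$ in $W$, with values $a_i$, and a pattern $B_i$ in $\mathrm{pa}(i)$ for each $i\in F$. We require that $P\in B_i$ when $i\in O$, that $H$ and all the $B_i$ be compatible, and that

$$F=\Bigl(H\cup\bigcup_{i\in F}B_i\Bigr)\cap W .$$

Its *weight* is $\mathbb E\prod_{i\in F}\theta_{i,a_i,B_i}(U)$. We claim that, at every configuration outside $W$,

$$M_W^H=\sum_{\text{explanations}}\text{weight}\cdot\Bigl\langle\Bigl(\bigcup_{i\in F}B_i\Bigr)\setminus W\Bigr\rangle.\tag{6}$$

To see this, fix $U$ and sum the variables of $W$ out of $\langle H\rangle\prod_{i\in W}p_i$ in reverse topological order. When we reach $i$, each term depends on $v_i$ only through $p_i$ and one pattern indicator. If $i$ is absent from that pattern, summing $p_i$ gives $1$. If it is present with value $a$, the sum replaces its indicator by $\sum_B\theta_{i,a,B}\langle B\rangle$. Products of incompatible indicators vanish. The surviving sequences of choices are exactly the explanations, and taking expectations proves (6).

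The *exterior* of an explanation is the smallest admissible pattern containing $(\bigcup_i B_i)\setminus W$. It is obtained by adding $P$ if that pattern meets $O$. A pattern is contained in an admissible $C$ if and only if its admissible closure is. Comparing (6) with (3), we conclude that $K_W(H;C)$ is the total weight of the explanations with exterior $C$.

**2. Parts (i) and (iii).** In an explanation with exterior $C$, every node of $(F\setminus H)\cup C$ belongs to some $B_i$, except possibly an exempt $P$. Hence $F$ is a route for $(W,H,C)$.

In particular, $F\subseteq\mathrm{an}_W(H)$. This set contains all its parents in $W$, so $W$ and $\mathrm{an}_W(H)$ give the same explanations and exteriors. This proves (i).

Next, $|\theta_{i,a,B}|\le\sum_{B'\subseteq B}(1-p_i(0\mid e_{B'},U))$. By joint rarity, each weight is $\lesssim\rho^F$ in absolute value. The number of explanations is bounded by a constant, which proves (iii).

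**3. Part (ii).** Given an explanation of $H$ in $W$, let $F_j=F\cap D_j$, and let $C_j$ be the admissible closure of $(\bigcup_{i\in F_j}B_i)\setminus D_j$. Since $P\notin W$,

$$H_j=\Bigl(H\cup\bigcup_{i\in F\setminus D_j}B_i\Bigr)\cap D_j,\qquad\text{and so}\qquad F_j=\Bigl(H_j\cup\bigcup_{i\in F_j}B_i\Bigr)\cap D_j .$$

The restriction to $F_j$ is therefore an explanation of $H_j$ in $D_j$, with exterior $C_j$.

Conversely, take compatible $H,C_1,\dots,C_r$, and an explanation of each $H_j$ in $D_j$ with exterior $C_j$. All their patterns are compatible: every value assigned to a node of $D_j$ by $H$ or by another district is recorded in $H_j$, and every value outside $W$ is recorded in some $C_l$. The two displayed identities then show that their union explains $H$ in $W$. The two constructions are inverse to each other.

The exterior of the union is $(\bigcup_jC_j)\setminus W$. The only possible discrepancy is a $P$ added to some $C_j$ because of a node $T\in O\cap W$. But then $T\in F$ and $P\in B_T$, so $P$ belongs to the exterior as well.

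Finally, different districts share no hidden variable, so the weights multiply. This proves (4). ∎

### A.2 Theorem 1: upper bound

Write $w(v)=\rho^{\mathrm{act}(v)}$ and

$$\delta=\max_{v\text{ admissible}}\frac{|\hat Q_{\mathbf V}(v)-Q_{\mathbf V}(v)|}{\sqrt{w(v)}} .$$

The assumptions give $cw\le Q_{\mathbf V}\le w/c$ on admissible configurations. Clipping therefore cannot increase the error, and $\mathbb E\delta^2\lesssim1/n$.

**1. Reachable sets.** Call $W$ *stable* if, at every admissible $v$,

$$Q_W(v)\asymp\hat Q_W(v)\asymp\rho^{\mathrm{act}(v)\cap W},\qquad |\hat Q_W(v)-Q_W(v)|\lesssim\frac{\delta\,\rho^{\mathrm{act}(v)\cap W}}{\sqrt{w(v)}}.\tag{7}$$

The set $\mathbf V$ is stable. We check that both operations in (2) preserve stability.

Consider summing out a childless node $j$. If $O\ne\emptyset$, we never need $j=P$: it comes first in the order, it forms its own district, and we set $\hat Q_\emptyset=1$. So an inadmissible term of the sum has $j\in O$ active and $v_P=0$, and its true value is zero.

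Let $u$ be $v$ with $v_j$ set to $0$. It is admissible, and $w(u)\ge w(v)$. Its term has size $\rho^{\mathrm{act}(v)\cap(W\setminus j)}$ and an error within the required bound. For the other admissible terms, the size is multiplied by $\rho_j\le1$ and the error bound by $\sqrt{\rho_j}\le1$. Hence $W\setminus j$ is stable.

It follows that all initial segments of a stable set are stable. In the formula for a district, divide each factor by its nominal size in (7). The normalized factors lie in a fixed compact subinterval of $(0,\infty)$, and their errors are $\lesssim\delta/\sqrt{w(v)}$. Products and quotients are Lipschitz on that range, and the nominal sizes multiply to $\rho^{\mathrm{act}(v)\cap D}$. So districts of stable sets are stable, and every reachable set is stable.

**2. The inductive claim.** For a route $N$ for $(W,H,C)$ and a connected $S\subseteq N$, put

$$I_C(N,S)=(\rho^{\mathrm{in}(S)})^2\,\rho^{\mathrm{sk}(S)}\,\rho^{((N\cup C)\cap\mathrm{pa}(S))\setminus S}.$$

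Let $\varphi(t)=t$. Under condition (b) of Theorem 2, take instead $\varphi(t)=\min\{1,t\}$. We prove by induction on $|W|$ that every triple in the recursion satisfies

$$|\hat K_W(H;C)|\lesssim s(W,H,C),\qquad |\hat K_W(H;C)-K_W(H;C)|\lesssim\max_{N,S}\ \rho^N\varphi\Bigl(\frac{\delta}{\sqrt{I_C(N,S)}}\Bigr).\tag{8}$$

An empty maximum is zero. If $H=\emptyset$, the estimate is exact. The second rule preserves (8), because a route inside $\mathrm{an}_W(H)$ is a route inside $W$. Two rules remain.

**3. The terminal rule.** Here $H\ne\emptyset$, and $W=\mathrm{an}_W(H)$ is connected and reachable. The first bound in (8) holds by clipping. If $s=0$, then $\hat K=K=0$, so assume that a route exists.

Let $C'\subseteq C$ be admissible. Only admissible configurations contribute to $M_W^H(e_{C'})$, and (7) gives

$$|\hat M_W^H(e_{C'})-M_W^H(e_{C'})|\lesssim\delta\sum_{v_W:\ \langle H\rangle=1}\sqrt{\frac{\rho^{\mathrm{act}(v_W)}}{\rho^{C'}}}\lesssim\delta\sqrt{\frac{\rho^H}{\rho^C}} .$$

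Solving (3), clipping, and using Lemma 1(iii), we obtain

$$|\hat K-K|\lesssim\min\Bigl\{s,\ \delta\sqrt{\rho^H/\rho^C}\Bigr\}.\tag{9}$$

Now let $N$ be any connected route for $(W,H,C)$. Its sinks lie in $H$. Every node of $C$ is a parent of $N$, except possibly an exempt $P$, which has rate $1$. Therefore

$$\frac{\rho^N}{\sqrt{I_C(N,N)}}=\sqrt{\frac{\rho^{\mathrm{sk}(N)}}{\rho^C}}\ \ge\ \sqrt{\frac{\rho^H}{\rho^C}}.\tag{10}$$

Since some route exists and $W=\mathrm{an}_W(H)$, the set $W$ is itself a connected route. Taking $N=S=W$ proves (8) for $\varphi(t)=t$.

Under condition (b), every nonempty subset of $W$ is connected. We may then take $N=S$ to be a route with $\rho^N=s$. Equations (9) and (10) give (8) for $\varphi(t)=\min\{1,t\}$.

**4. The product rule.** Fix a term of (4), and routes $N_j$ for the triples $(D_j,H_j,C_j)$. If one of these triples has no route, both the true and the estimated term vanish. We claim that the disjoint union $N=\bigcup_jN_j$ is a route for $(W,H,C)$.

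It contains $H$. A node of $N_j\setminus H_j$ has a child in $N_j$. A node of $H_j\setminus H$ or of $C$ belongs to some $C_l$, so it has a child in $N_l$, unless it is $P$ and $C_l$ contains some $T\in O$. In that case, either $T\in C$ and $P$ remains exempt, or $T\in W$. If $T\in W$, then $T$ lies in one of the $H_j$, and is a child of $P$ in $N$. This proves the claim.

Since $\rho^N=\prod_j\rho^{N_j}$, the first bound in (8) follows. For the second, write $K_j=K_{D_j}(H_j;C_j)$ and telescope:

$$\Bigl|\prod_j\hat K_j-\prod_jK_j\Bigr|\lesssim\sum_j|\hat K_j-K_j|\prod_{l\ne j}s(D_l,H_l,C_l).$$

By induction, each nonzero summand is

$$\lesssim\ \rho^N\varphi\Bigl(\delta\big/\sqrt{I_{C_j}(N_j,S)}\Bigr)$$

for suitable routes $N_l$ and a connected $S\subseteq N_j$. As $N_j\cup C_j\subseteq N\cup C$, we have $I_C(N,S)\le I_{C_j}(N_j,S)$. The function $\varphi$ is nondecreasing, so (8) follows.

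**5. Conclusion.** Apply (8) to $(W_0,R,\{P\})$. Squaring and using $\mathbb E\delta^2\lesssim1/n$ gives $\mathbb E(\hat K-K)^2\lesssim\sigma^2/n$. Under condition (b), the inequality $\mathbb E\min\{1,Z\}\le\min\{1,\mathbb EZ\}$ gives $\mathbb E(\hat K-K)^2\lesssim L_n$. In all cases $|\hat K|+|K|\lesssim\Delta$.

By (5),

$$|\hat\tau-\tau|\lesssim|\hat K-K|+\Delta|\hat\pi-\pi| .$$

The last term has second moment $\lesssim\Delta^2/n$. Because $I\le1$, we have $\Delta^2/n\le L_n\le\min\{\Delta^2,\sigma^2/n\}$. This proves the upper bound of Theorem 1, and the upper bound $L_n$ under condition (b). ∎

### A.3 Theorem 1: lower bound

Fix a route $N$ and a block $S$. We construct two models whose effects differ by $\gtrsim\eta\rho^N$ and whose $\chi^2$ divergence is $\lesssim\eta^2I(N,S)$, for every sufficiently small $\eta$.

**1. Reductions.** Let $Z$ be the set of descendants of $P$, including $P$. Suppose that $S$ misses $Z$. Then so does $\mathrm{pa}(S)$, and $I(N,S)\ge(\rho^{N\setminus Z})^2$. The contribution of $(N,S)$ to $L_n$ is then at most $(\rho^{N\cap Z})^2/n$. This is no larger than the contribution of the route $(N\cap Z)\cup X$ with block $\{Y\}$. We may therefore assume that $S$ meets $Z$.

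We may also take all variables to be binary. For larger state spaces, let each active variable choose its value uniformly, and let the mechanisms depend only on which parents are active. This preserves the effects and the divergence, and changes the positivity constant by a fixed factor.

**2. The first model.** Let $m=|\mathbf V|$ and $\lambda=2^{-m}$. There are no hidden variables. The prescription is active with probability $\rho_P/2$. Every other node is active with probability

$$g_i(v)=\lambda\rho_i\prod_{j\in\mathrm{pa}(i)}(1+v_j),$$

where, for $i\in O$, the factor $1+v_P$ is replaced by $v_P$. Apart from these forced zeros, $\lambda\rho_i\le g_i\le\rho_i/2$. For $i\neq P$, every coefficient $\theta_{i,1,B}$ allowed in an explanation equals $\lambda\rho_i$. Let $b_i(v)$ be the probability of $v_i$ given its parents, so that $Q_{\mathbf V}=\prod_ib_i$.

**3. The second model.** Write $J=\mathrm{in}(S)$, $H=\mathrm{sk}(S)$ and $\partial=\partial_NS$. The function

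$$f(v)=\langle\partial\rangle(v)\prod_{i\in J}(2v_i-1)\,b_i(v)$$

depends only on $v_{\mathrm{pa}(S)}$, and $|f|\le1$.

Choose a bidirected spanning tree of $S$ and a node $i_0\in S$. The hidden variable on a tree edge $e$ is a vector of independent uniform signs $\varepsilon_{e,z}$, indexed by $z\in\{0,1\}^{\mathrm{pa}(S)}$. For each $i\in S$, add to $g_i$ the quantity

$$t\rho_i\sum_{z:\,f(z)\ne0}f(z)^{\mathbb 1\{i=i_0\}}\ \mathbb 1\{v_{\mathrm{pa}(i)}=z_{\mathrm{pa}(i)}\}\prod_{e\ni i}\varepsilon_{e,z},\qquad 0<t\le\lambda2^{-m-1}.$$

If $S$ meets $O$, then $P\in\partial$, and every $z$ in the sum has $z_P=1$. So the forced zeros are preserved. All other activation probabilities lie in $[\lambda\rho_i/2,\ 3\rho_i/4]$. Both models therefore belong to $\mathcal M$ when $c\le c_0$, for some $c_0$ that depends only on $m$ and the state spaces.

Expand the product of the new mechanisms over $S$. In each term, every node selects either $b_i$ or an index $z$. The expectation vanishes unless the two ends of every tree edge make the same selection. Thus either all nodes select $b_i$, or all select $z=v_{\mathrm{pa}(S)}$. With $\eta=t^{|S|}$, this gives

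$$Q'_S=\prod_{i\in S}b_i+\eta\rho^Sf\prod_{i\in S}(2v_i-1).$$

Multiplying by the unchanged mechanisms, we obtain

$$Q'_{\mathbf V}-Q_{\mathbf V}=\eta\,\rho^S\,\langle\partial\rangle\prod_{i\notin H}b_i\prod_{h\in H}(2v_h-1).\tag{11}$$

The same identity holds under $do(P)$, with the factor $b_P$ removed.

**4. The observed laws are close.** At admissible configurations, $b_h\gtrsim\rho_h$. When $\langle\partial\rangle=1$, we also have $b_i\le\rho_i$ for $i\in\partial$. Hence

$$\chi^2(Q'_{\mathbf V}\,\|\,Q_{\mathbf V})=\eta^2(\rho^S)^2\sum_{v\text{ admissible}}\langle\partial\rangle\frac{\prod_{i\notin H}b_i}{\prod_{h\in H}b_h}\ \lesssim\ \eta^2\,\frac{(\rho^S)^2\rho^{\partial}}{\rho^H}=\eta^2I(N,S).\tag{12}$$

**5. The effects are far apart.** Take a topological order in which $Z$ comes last. The last node $h$ of $S$ is a sink and belongs to $Z$, so it comes after $X$ and $\partial$. Summing (11) over the later variables, and then over $v_h$, gives zero. The two models therefore have the same $\pi$.

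Put $W=\mathbf V\setminus(H\cup\{P\})$. By (11) under $do(P)$, we have $\pi(\tau'-\tau)=\eta\rho^S\Gamma$, where

$$\Gamma=\sum_{v_H,\,v_P}\ \prod_{h\in H\cup\{P\}}(2v_h-1)\ \cdot\ \bigl\langle(R\cup\partial)\setminus W\bigr\rangle\ M_W^{(R\cup\partial)\cap W},$$

and $M_W$ is computed in the first model.

The alternating sum extracts the coefficient of $\langle H\cup\{P\}\rangle$. By (6), $\Gamma$ is the total weight of those explanations of $(R\cup\partial)\cap W$ for which $R\cup\partial\cup\bigcup_iB_i$ contains $H\cup\{P\}$. All weights are positive, so it suffices to exhibit one such explanation. Take

$$F=(N\setminus S)\cup(R\cap J),\qquad B_i=\begin{cases}\mathrm{pa}(i)\cap\bigl((N\setminus J)\cup\{P\}\bigr)&\text{for } i\in N\setminus S,\\ \emptyset&\text{for } i\in R\cap J.\end{cases}$$

Every node of $N$ is an ancestor of $R$, and $X$ misses $Z$. So $Y$ has no child in $N$, and $R\cap J\subseteq X$. It follows that $P\in B_i$ for every $i\in F\cap O$. Also, $(R\cup\partial\cup\bigcup_iB_i)\cap W$ is contained in $F$ and contains $R\cap J$.

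It remains to show that every node $k$ of

$$(N\setminus J)\cup\{P\}=(N\setminus S)\cup H\cup\{P\}$$

belongs to $R\cup\partial\cup\bigcup_iB_i$. If $k\notin R$, it has a child $i\in N$. If $i\notin S$, then $k\in B_i$. If $i\in S$, then $k\in\mathrm{pa}(S)\setminus J$, so $k\in\partial$.

This explanation has weight $\lambda^{|F|}\rho^{N\setminus S}$, because covariates have rate $1$. Since $\pi\le1$,

$$\tau'-\tau\ \ge\ \lambda^m\eta\,\rho^N.\tag{13}$$

**6. Conclusion.** Take $\eta=\eta_0\min\{1,(nI(N,S))^{-1/2}\}$, with $\eta_0$ a small constant. By (12), the Kullback–Leibler divergence between the two laws of the sample is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point argument and (13) give

$$\mathrm{Risk}_n\ \ge\ \frac{(\tau'-\tau)^2}{16}\ \gtrsim\ (\rho^N)^2\min\Bigl\{1,\frac1{nI(N,S)}\Bigr\}.$$

Maximizing over $(N,S)$ proves $\mathrm{Risk}_n\gtrsim L_n$. The mechanism of $P$ is the same in both models. Finally, $L_n\ge\sigma^2/n$ when $n\ge1/I(N^*,S^*)$. ∎

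### A.4 Theorem 2 and Corollary 1

Under (a), every route contains every rare variable other than $P$. Thus $\rho^N=\Delta$ for all routes, and $L_n=\min\{\Delta^2,\sigma^2/n\}$. The two bounds of Theorem 1 then coincide. Under (b), the matching upper bound was proved in Section A.2.

In Corollary 1, condition (a) holds with $\Delta=\gamma$. Every block has information $1$, $\gamma$ or $\gamma^2$, and the block $\{T\}$ has information $\gamma$. The value $\gamma^2$ occurs exactly when some block contains both $T$ and a child of $T$. Routes lie in $\mathcal G^*$, so such a block contains the stated bidirected path.

Conversely, suppose that the path exists. Since $P$ has no parent, the nodes of $\mathcal G^*$ other than $P$ form a route. Since $P$ has no bidirected edge, the district of $T$ in this route contains the path. Its information is $\gamma^2$. ∎

### A.5 Proposition 1

**Algorithm.** For a set $E$ of rare variables other than $P$, delete $P$ and all rare variables outside $E$. If $R$ survives, let $N_E$ be its set of ancestors in the remaining graph.

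Given a pair $(N,S)$, let $E$ be the set of rare variables in $N$. Then $N_E\supseteq N$ is a route with $\rho^{N_E}=\rho^N$, and $S$ lies in a district $S'$ of $N_E$. Passing to $(N_E,S')$ cannot lower the exponent of any rate in $I$. Inner nodes stay inner, sinks stay in the block, and boundary nodes either stay on the boundary or join the block. Hence $I(N_E,S')\le I(N,S)$. It suffices to enumerate the at most $2^k$ sets $N_E$ that are routes, together with their districts.

**Hardness.** Take a feasible instance of Set Cover, with elements $z_1,\dots,z_r$ and $q$ sets. Create a node for each element and for each set, and take $X=O=\emptyset$. Add the path $P\to T\to Y$, an edge from each element to every set containing it, and an edge from every set to $Y$. Add the bidirected path

$$T\leftrightarrow z_1\leftrightarrow\dots\leftrightarrow z_r\leftrightarrow Y.$$

Give the sets rate $1/2$, give $T$ rate $2^{-q-1}$, and give all other nodes rate $1$.

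Every route contains $T$. If $T$ is not an inner node of $S$, then $(\rho^N)^2/I(N,S)\le2^{-q-1}$.

If $T$ is an inner node, then $S$ is the whole bidirected path. Each element must have a child in $N$, so the sets in $N$ form a cover, and every cover arises in this way. Each chosen set is a boundary node and contributes a factor $1/2$ to $(\rho^N)^2/I(N,S)$. All other nodes contribute $1$. Therefore $\sigma^2=2^{-\ell}$, where $\ell\le q$ is the size of a smallest cover. ∎
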